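\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\greedy}{\mathsf{BlockGreedy}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Submodular Stochastic Probing with Prices:\\ Asymptotically Tight Rounding in Adversarial Order}
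\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Stochastic Probing with Prices (SPP)}, an algorithm pays to probe elements, must keep those that turn out to be active, and earns a submodular function of what it keeps. An outer constraint limits the probes and an inner constraint limits the solution. For $z$ matroid constraints and adversarial arrivals, Chugg and Maehara gave a bi-criteria approximation that recovers about $1/(\ee z)$ of the optimal utility while paying about $1/z$ of the optimal cost. We give a polynomial-time algorithm that recovers $1/(z+O(\sqrt z))$ of the utility and pays less than $1/z$ of the cost. It handles non-monotone objectives and adaptively chosen orders. Relative to the standard relaxation, its trade-off between utility and cost is optimal up to a factor $1-o(1)$. For modular objectives we obtain a $1/(z+1)$-approximation. For general constraints we reduce the cost coefficient of Chugg and Maehara from $b$ to $\gamma b$, where $\gamma$ is the loss from contention resolution, and we allow online schemes that are neither greedy nor monotone.
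\end{abstract}

\section{Introduction}

Hiring is an awkward business. Candidates appear in whatever order suits them, interviews cost money, and the second excellent topologist is worth less to a department than the first. Chugg and Maehara~\cite{CM} introduced \emph{Stochastic Probing with Prices (SPP)} to describe decisions of this kind. Their algorithm rounds a fractional solution. In their guarantee, rounding shrinks the utility but leaves the bill untouched. In this paper we show that the bill shrinks by the same factor. We also show that, under matroid constraints, the utility need not shrink nearly as much.

\subsection{Problem Formulation}

There is a set $\N$ of $n$ elements. Element $e$ has a price $\Delta_e\ge0$ and is \emph{active} independently with probability $p_e\in(0,1]$. The set $\act$ of active elements is hidden, and probing $e$ reveals whether $e\in\act$. Write $Q$ for the set of probed elements and $S=Q\cap\act$ for the solution. Given downward-closed families $\I_\inn$ and $\I_\out$, we may probe $e$ only if $Q+e\in\I_\out$ and $S+e\in\I_\inn$. The goal is to maximize the expected \emph{profit}
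\[\E[\alg]=\E[f(S)-\Delta(Q)],\]
where $f:2^\N\to\R_{\ge0}$ is submodular and $f(\emptyset)=0$. The case $\Delta=0$ is \emph{Stochastic Probing (SP)}.

The benchmark $\opt$ is an optimal adaptive strategy, which may probe in any order. Our algorithm knows the instance, but must decide on each element when it arrives. We consider three ways in which an adversary may order the elements.
\begin{itemize}
\item \emph{Known order}: the order is fixed and announced in advance.
\item \emph{Oblivious}: the order is fixed in advance but hidden.
\item \emph{Adaptive}: each arrival is chosen in view of the whole history. The adversary sees neither future coin tosses nor the states of elements yet to arrive.
\end{itemize}

In a \emph{$z$-matchoid instance}, the constraints are given by matroids on subsets of $\N$. Each matroid is labelled inner or outer, and each element belongs to at most $z\ge1$ of them. The main example is an intersection of $k$ inner and $\ell$ outer matroids, for which $z=k+\ell$.

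\subsection{Stochastic Probing}

Gupta and Nagarajan~\cite{GN} introduced SP. When the algorithm chooses the order, Adamczyk, Sviridenko and Ward~\cite{ASW} obtain the ratio $1/z$ for modular objectives on $z$ matroids, and $(1-1/\ee)/(z+1)$ for monotone submodular ones. For non-monotone objectives, Adamczyk~\cite{Ada} obtains $\max_b b\ee^{-b}/(1+bz)$ offline when the matroids are transversal. Adamczyk and W\l{}odarczyk~\cite{AW} obtain $1/(\ee(z+1))$ for all matroids in random order.

Adversarial orders were first treated by Feldman, Svensson and Zenklusen~\cite{FSZ}, using greedy online \emph{contention resolution schemes (CRSs)}. Chugg and Maehara added prices and non-monotone objectives. With prices, one asks for a bi-criteria guarantee. Let $m=\max_e p_ef(\{e\})$.

\begin{definition}
An \emph{$(\alpha,\beta)$-approximation} is an algorithm that, given $\eps>0$, runs in time polynomial in the input size and $1/\eps$ and achieves
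\[\E[\alg]\ge\alpha\E[f(\opt\cap\act)]-\beta\E[\Delta(\opt)]-\eps m.\]
\end{definition}

For SP we have $m\le\E[f(\opt\cap\act)]$ once elements that can never be probed are removed. The ratio is then $\alpha-\eps$, and we suppress the $\eps$. Throughout the paper,
\[
\alpha(b)=\begin{cases}1-\ee^{-b}&f\text{ monotone},\\ b\ee^{-b}&\text{otherwise},\end{cases}
\qquad
\hat\alpha(b)=\begin{cases}b/(1+b)&f\text{ monotone},\\ b/(1+b)^2&\text{otherwise}.\end{cases}
\]
Given $(b,c_\inn)$ and $(b,c_\out)$ schemes, the main theorem of Chugg and Maehara \cite[Theorem 2]{CM} is a
\begin{equation}\label{eq:old}
(\gamma\alpha(b),\,b)\text{-approximation},\qquad \gamma=c_\inn c_\out .
\end{equation}
For $z$ matroids they take $\gamma=(1-b)^z$, so the best utility coefficient is $(1+o(1))/(\ee z)$. We know of no later improvement for adversarial SPP.

\subsection{Prophet Inequalities}

Modular SP without an outer constraint is closely related to the prophet inequality. Kalantarzadeh and Pashkovich~\cite{KP} and MacRury, Nuti and Vondr\'ak~\cite{MNV} recently raised the prophet ratio for $z$ matroids from $(1+o(1))/(\ee z)$ to $1/(z+1)$, and \cite{MNV} also covers matchoids. These papers are the closest precursors of Section~\ref{sec:modular}. They treat linear objectives and have no counterpart of an outer constraint. The submodular prophet inequalities of \cite{RS,CLi} go through greedy online CRSs, as do \cite{FSZ,CM}. That route excludes stronger schemes such as the one of Lee and Singla~\cite{LS}.

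\subsection{Our Results}

We start with modular objectives, for which a single criterion suffices.

\begin{theorem}\label{thm:modular}
On $z$-matchoid instances, modular SPP has a polynomial-time algorithm that earns at least $1/(z+1)$ of the optimal profit against an adaptive adversary.
\end{theorem}

Our main result replaces the factor $(1-b)^z$ in \eqref{eq:old} by $1/(1+bz)$, and applies this factor to the cost as well.

\begin{theorem}\label{thm:main}
Let $b\in(0,1]$ and $\gamma=1/(1+bz)$. On $z$-matchoid instances, submodular SPP has
\begin{enumerate}
\item[(a)] a $(\gamma\hat\alpha(b),\gamma b)$-approximation against an adaptive adversary, and
\item[(b)] a $(\gamma\alpha(b),\gamma b)$-approximation for every known order.
\end{enumerate}
\end{theorem}

Optimizing $b$ gives the following ratios for SP.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\hline
Objective & Result & $z=2$ & $z=10$ & $z\to\infty$\\\hline
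Monotone & \cite{FSZ,CM} & 0.127 & 0.034 & $1/(\ee z+O(1))$\\
 & adaptive order & 0.172 & 0.058 & $1/(\sqrt z+1)^2$\\
 & known order & 0.212 & 0.066 & $1/(z+\sqrt{2z}+O(1))$\\\hline
Non-monotone & \cite{CM} & 0.110 & 0.032 & $1/(\ee z+O(1))$\\
 & adaptive order & 0.113 & 0.046 & $1/(z+2\sqrt{2z}+O(1))$\\
 & known order & 0.152 & 0.056 & $1/(z+2\sqrt z+O(1))$\\\hline
\end{tabular}
\end{center}

With prices the gain can be much larger than a factor of $\ee$. Suppose that $\opt$ keeps a fraction $\mu$ of its utility as profit. Then \eqref{eq:old} guarantees at most $\mu/z$ of the optimal profit. We obtain $(1-o(1))/z$ of it whenever $\mu z\to\infty$ (Corollary~\ref{cor:profit}).

Every guarantee measured against the standard relaxation has $\alpha\le\min\{\beta,(1+o(1))/z\}$, even offline (Proposition~\ref{prop:gap}). Theorem~\ref{thm:main}(a) meets this entire curve up to a factor $1-o(1)$. We do not claim that the constant is optimal against $\opt$ itself. Nor do we treat the almighty adversary of \cite{FSZ}, who knows all future randomness.

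We also improve \eqref{eq:old} for general constraints.

\begin{theorem}\label{thm:crs}
Suppose that the inner constraint has a $(b,c_\inn)$ online CRS, and that the outer constraint has a $(b,c_\out)$ CRS that is either online, or offline and monotone. Let $\gamma=c_\inn c_\out$ if every online scheme involved is greedy, and $\gamma=\max\{0,c_\inn+c_\out-1\}$ otherwise. Then submodular SPP has a $(\gamma\alpha(b),\gamma b)$-approximation against an oblivious adversary. If both schemes are greedy, it also has a $(\gamma\hat\alpha(b),\gamma b)$-approximation against an adaptive adversary.
\end{theorem}

If a scheme needs to know the order, then so does the resulting algorithm. The statement in \cite{CM} also permits an offline inner scheme. Proposition~\ref{prop:offline} shows that no such guarantee can hold in that case.

\subsection{Proof Techniques}

As in \cite{FSZ,KP,MNV}, we cut each matroid into minors and then act greedily. In \cite{KP,MNV} the minors come from equilibrium prices, which minimize a convex potential. A probe, however, uses inner capacity with probability $p_e$ and outer capacity with probability one, and we know of no potential for the resulting asymmetric system. We instead bound the greedy strategy from below by a linear program. Whenever its value is too small, we move a fractional certificate directly away from its optimal solution. The move ends when an element can be deleted or a matroid can be split.

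The second ingredient reduces submodular objectives to modular ones. We construct weights that underestimate the expected profit of \emph{every} online strategy that probes at bounded rates. For a known order, it suffices to telescope $f$ from the last arrival to the first. For an adaptive order, we take marginals with respect to a Poisson process stopped at an exponential time. In both cases the prices are absorbed into the weights, so utility and cost are scaled alike.

\section{Preliminaries}

For a vector $v$ we write $v(X)=\sum_{e\in X}v_e$ and $v_e^+=\max\{v_e,0\}$. The symbol $\circ$ denotes the coordinatewise product, and $C(x)=\Delta\cdot x$. The random set $R(x)$ contains each $e$ independently with probability $x_e$. Given a fixed order, $X_{<e}$ and $X_{>e}$ are the parts of $X$ before and after $e$. Numerical inputs are rational, and $f$ and the matroids are given by oracles.

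\subsection{Submodular Functions and the Relaxation}

Let $f_X(e)=f(X+e)-f(X)$. The multilinear extension of $f$ is $F(q)=\E f(R(q))$. Its concave closure $f^+(q)$ is the maximum of $\E f(O)$ over random sets $O$ with marginals $q$.

Let $\P_\inn$ and $\P_\out$ be downward-closed polytopes, with separation oracles, that contain the indicator vectors of $\I_\inn$ and $\I_\out$. For matchoid instances they are given by the rank inequalities of the individual matroids. Put
\[\P=\{y\in[0,1]^\N:\ y\in\P_\out,\ p\circ y\in\P_\inn\}.\]
If $y_e=\Pr[e\in\opt]$, then $\opt\cap\act$ has marginals $p\circ y$. Hence $y\in\P$, $\E f(\opt\cap\act)\le f^+(p\circ y)$ and $\E\Delta(\opt)=C(y)$; see \cite{ASW,CM}. It therefore suffices to prove
\begin{equation}\label{eq:lprel}
\E[\alg]\ge\alpha f^+(p\circ y)-\beta C(y)-\eps m\qquad\text{for all }y\in\P .
\end{equation}
We call such a guarantee \emph{LP-relative}. All of ours are of this kind. Subadditivity gives $f^+(p\circ y)\le nm$. We assume $m>0$, since otherwise $f=0$.

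We use two known facts.

\begin{lemma}[{\cite[Lemma 2.2]{BFNS}}]\label{lem:bfns}
If $g$ is non-negative and submodular, and a random set $Z$ contains each element with probability at most $a$, then $\E g(Z)\ge(1-a)g(\emptyset)$.
\end{lemma}

\begin{lemma}[Harris~\cite{Har}]\label{lem:harris}
If $g$ and $h$ are non-increasing set functions and $R=R(x)$, then $\E[g(R)h(R)]\ge\E g(R)\,\E h(R)$.
\end{lemma}

\subsection{Contention Resolution Schemes}

Let $P$ be a relaxation of a family $\I$. Given $x\in bP$ and $R=R(x)$, a \emph{$(b,c)$ CRS}~\cite{CVZ} accepts a subset of $R$ that lies in $\I$. Conditioned on $e\in R$, it accepts $e$ with probability at least $c$. The scheme is \emph{monotone} if, on inputs containing $e$, the probability of accepting $e$ does not increase as the input grows. It is \emph{online} if it learns whether $e\in R$ only when $e$ arrives, and decides at once.

A \emph{greedy} $(b,c)$ online CRS~\cite{FSZ} draws a downward-closed family $\mathcal F\subseteq\I$ in advance and accepts whenever it can do so within $\mathcal F$. Call $e$ \emph{selectable} if $I+e\in\mathcal F$ for every $I\in\mathcal F$ with $I\subseteq R$. A greedy scheme must make each $e$ selectable with probability at least $c$. Selectability is non-increasing in $R$, and depends neither on the order nor on whether $e\in R$. All schemes are assumed to run in polynomial time.

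\subsection{A greedy probing strategy}

A \emph{system} $\M$ consists of a set $U\subseteq\N$ and a collection of labelled matroids $M$, called \emph{blocks}, with non-empty ground sets $E_M\subseteq U$. A matchoid instance is a system with $U=\N$. We \emph{refine} a system by two operations.
\begin{itemize}
\item \emph{Delete} an element from $U$ and from every block, discarding blocks that become empty.
\item \emph{Split} a block $M$ at a set $\emptyset\ne Z\subsetneq E_M$. This replaces $M$ by the restriction $M|Z$ and the contraction $M/Z$, both with the label of $M$.
\end{itemize}
During a run, let $I_M=S\cap E_M$ for inner blocks and $I_M=Q\cap E_M$ for outer blocks.

\medskip
\noindent$\greedy(\M,x)$. When $e\in U$ arrives, toss a coin with bias $x_e$. Probe $e$ if the coin shows heads and $I_M+e$ is independent in every block $M$ containing $e$.
\medskip

The union of an independent set of $M|Z$ and one of $M/Z$ is independent in $M$. Thus $\greedy$ is a legal strategy on every refinement of the instance.

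\section{Modular SPP}\label{sec:modular}

This section proves the following rounding statement, which implies Theorem~\ref{thm:modular}.

\begin{proposition}\label{prop:round}
Given a $z$-matchoid instance and rational vectors $x\in b\P$ and $v\in\R^\N$, one can compute in polynomial time a refinement $\M$ such that, against every adaptive adversary, $\greedy(\M,x)$ satisfies
\[\E v(Q)\ge\frac1{1+bz}\sum_e x_ev_e^+ .\]
\end{proposition}

We first delete all elements with $x_e=0$ or $v_e\le0$. For a vector $s$ and a set $Z\subseteq E_M$, define the load $s_M(Z)$ to be $\sum_{e\in Z}p_es_e$ if $M$ is inner, and $\sum_{e\in Z}s_e$ if $M$ is outer. Let $\val(\M)$ be the minimum of $v\cdot t$ over $t\in\R_{\ge0}^U$ and $\tau^M\in\R_{\ge0}^{E_M}$ subject to
\begin{align}
t_e/x_e+\sum_{M:\,e\in E_M}\tau^M_e&\ge1&&\text{for all }e\in U,\label{eq:L1}\\
\tau^M(I)&\le t_M(E_M)&&\text{for all $M$ and all $I$ independent in }M.\label{eq:L2}
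\end{align}

\begin{lemma}\label{lem:val}
Against every adaptive adversary, $\greedy(\M,x)$ has $\E v(Q)\ge\val(\M)$.
\end{lemma}
\begin{proof}
Set $t_e=\Pr[e\in Q]$ and $\tau_e^M=\Pr[e\in\spn_M(I_M)]$, evaluated at the end of the run. The coin of $e$ is fresh, so $t_e/x_e$ is the probability that no block forbids $e$ on arrival. If $M$ forbids $e$, then the final $I_M$ spans $e$. The union bound now gives \eqref{eq:L1}. For independent $I$ we have
\[\tau^M(I)=\E|I\cap\spn_M(I_M)|\le\E|I_M|=t_M(E_M),\]
where we used $\Pr[e\in S]=p_et_e$. This is \eqref{eq:L2}.
\end{proof}

We seek a refinement of large value. For a block $M$, a vector $\sigma\in\R_{\ge0}^{E_M}$ and $Z\subseteq E_M$, define
\[\rho_M(\sigma,Z)=\int_0^\infty\big(\rk_M(Z\cup X_\theta)-\rk_M(X_\theta)\big)\,d\theta,
\qquad X_\theta=\{e\in E_M:\sigma_e\le\theta\}.\]
This function has the following properties.
\begin{enumerate}
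\item[(i)] It is submodular in $Z$ and continuous in $\sigma$. It is linear in $\sigma$ once the order of the coordinates is fixed.
\item[(ii)] If $\sigma$ is identically $c$, then $\rho_M(\sigma,Z)=c\rk_M(Z)$.
\item[(iii)] $\rho_M(\sigma,\{e\})\le\sigma_e$.
\item[(iv)] $\rho_M(\sigma,E_M)$ is the minimum $\sigma$-weight of a base of $M$.
\end{enumerate}
The first three can be read off the integral. For (iv), a minimum-weight base $B$ satisfies $|B\cap X_\theta|=\rk_M(X_\theta)$ for every $\theta$. The integrand is then $|B\setminus X_\theta|$, whose integral is $\sigma(B)$.

\begin{definition}
A \emph{certificate} for $\M$ consists of vectors $s\in\R^U_{\ge0}$ and $\sigma^M\in\R_{\ge0}^{E_M}$ such that
\begin{align}
s_e/x_e+\sum_{M:\,e\in E_M}\sigma_e^M&\le1&&\text{for all }e\in U,\label{eq:C1}\\
s_M(Z)&\le\rho_M(\sigma^M,Z)&&\text{for all $M$ and all }Z\subseteq E_M.\label{eq:C2}
\end{align}
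Its \emph{value} is $v\cdot s$. It is \emph{reducible} if some $s_e$ is zero, or if \eqref{eq:C2} is tight for some $M$ and some $\emptyset\ne Z\subsetneq E_M$.
\end{definition}

\begin{lemma}\label{lem:reduce}
If $\M$ has a reducible certificate, then one deletion or split yields a system with a certificate of the same value.
\end{lemma}
\begin{proof}
We keep the same vectors, restricted to the new ground sets, so \eqref{eq:C1} persists.

If $s_e=0$, delete $e$. This removes $e$ from each $X_\theta$. By submodularity of the rank, the integrand does not decrease for any set avoiding $e$. Hence \eqref{eq:C2} persists.

If \eqref{eq:C2} is tight at a non-empty proper subset $Z$ of $E_M$, split $M$ at $Z$. In $M|Z$ the sets $X_\theta$ shrink to $X_\theta\cap Z$, and the same argument applies. For $W\subseteq E_M\setminus Z$,
\begin{align*}
\rho_{M/Z}(\sigma^M,W)&=\int_0^\infty\big(\rk_M(W\cup Z\cup X_\theta)-\rk_M(Z\cup X_\theta)\big)\,d\theta\\
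&=\rho_M(\sigma^M,W\cup Z)-\rho_M(\sigma^M,Z)\\
&\ge s_M(W\cup Z)-s_M(Z)=s_M(W).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:move}
If $\M$ has a certificate whose value exceeds $\val(\M)$, then it has a reducible certificate of at least the same value.
\end{lemma}
\begin{proof}
Let $(s,\sigma)$ be the certificate and let $(t,\tau)$ attain $\val(\M)$. For $\lambda\ge0$ put
\[(s(\lambda),\sigma(\lambda))=(1+\lambda)(s,\sigma)-\lambda(t,\tau).\]
By \eqref{eq:L1}, every point on this ray satisfies \eqref{eq:C1}. By (iv) and \eqref{eq:L2}, every base $B$ of every block $M$ satisfies
\begin{equation}\label{eq:base}
\sigma^M(\lambda)(B)\ge(1+\lambda)s_M(E_M)-\lambda t_M(E_M)=s(\lambda)_M(E_M).
\end{equation}
The certificates form a compact set, while $v\cdot s(\lambda)$ increases without bound. So there is a largest $\lambda^*$ such that every $\lambda\in[0,\lambda^*]$ gives a certificate.

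Suppose that the certificate at $\lambda^*$ is not reducible. Then $s(\lambda^*)$ is strictly positive. By \eqref{eq:C2} and (iii), so is every $\sigma^M(\lambda^*)$. Also \eqref{eq:C2} is strict for all non-empty proper subsets. By continuity, all of this remains true slightly beyond $\lambda^*$. There \eqref{eq:C2} also holds for $Z=E_M$, by \eqref{eq:base} and (iv). This contradicts the choice of $\lambda^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $\gamma=1/(1+bz)$. Start with $s_e=\gamma x_e$ and $\sigma_e^M=\gamma b$. Then \eqref{eq:C1} holds because $\gamma+z\gamma b=1$, and \eqref{eq:C2} follows from (ii) and $x\in b\P$. The value is $\gamma\sum_ex_ev_e^+$.

While the value of the certificate exceeds $\val(\M)$, apply Lemmas~\ref{lem:move} and~\ref{lem:reduce}. Each round decreases the non-negative integer $|U|+\sum_M(|E_M|-1)$, so there are at most $n(z+1)$ rounds. The value of the certificate never decreases. At the end, Lemma~\ref{lem:val} gives the claimed bound.

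It remains to implement a round. We use the polynomial-time algorithms for submodular minimization and for linear optimization with a separation oracle~\cite{GLS}. The matroid greedy algorithm separates \eqref{eq:L2}, so we can find $(t,\tau)$. Once an order is fixed for the coordinates of each $\sigma^M$, the certificates consistent with these orders form a polytope, by (i). Its inequalities have polynomial encoding length and can be separated by submodular minimization.

The ray in Lemma~\ref{lem:move} breaks into $O(zn^2)$ intervals on which the orders are constant. We find $\lambda^*$ by maximizing $\lambda$ on these intervals from left to right. We find a tight proper subset by submodular minimization, with one element forced in and another forced out. Finally, after each round we replace the certificate by a vertex of maximum value in the polytope for its orders. This keeps its encoding length bounded by a fixed polynomial in the input size.
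\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modular}]
Let $v_e=p_ef(\{e\})-\Delta_e$. Every strategy has expected profit $\E v(Q)$, so the optimal profit is at most $\max_{x\in\P}v\cdot x$. Apply Proposition~\ref{prop:round} to a maximizer, with $b=1$.
\end{proof}

\section{Submodular SPP}

We first compute a fractional point, then attach modular weights to it, and finally round with respect to those weights.

\subsection{Obtaining a fractional solution}

For $x\in\R^\N_{\ge0}$, let $H(x)=F(q)$, where $q_e=1-\exp(-p_ex_e)$. Define
\[\hat H(x)=\int_0^\infty\ee^{-\theta}H(\theta x)\,d\theta .\]
Against an adaptive adversary, $\hat H$ takes the place of the multilinear extension.

\begin{theorem}\label{thm:frac}
Let $b\in(0,1]$ and $\eps>0$. In randomized polynomial time one can find $x,\hat x\in b\P$ such that, with probability at least $1-\eps/n$, every $y\in\P$ satisfies
\begin{align*}
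F(p\circ x)-C(x)&\ge\alpha(b)f^+(p\circ y)-bC(y)-\eps m,\\
\hat H(\hat x)-C(\hat x)&\ge\hat\alpha(b)f^+(p\circ y)-bC(y)-\eps m.
\end{align*}
\end{theorem}

The first inequality comes from the distorted continuous greedy method of Feldman~\cite{Fel} and Lu, Yang and Gao~\cite{LYG}, analyzed against $f^+$ as in \cite{ASW,Ada}. The second comes from local search on an auxiliary potential, in the spirit of Filmus and Ward~\cite{FW}. Both are proved in the Appendix.

\subsection{Obtaining a policy}

Call an online strategy \emph{$x$-bounded} if it tosses a fresh coin of bias $x_e$ when $e$ arrives, and probes $e$ only on heads. It may otherwise use the past in any way. In particular, $\greedy(\M,x)$ is $x$-bounded.

\begin{lemma}\label{lem:fixed}
Fix an order and $x\in[0,1]^\N$. Let $T=R(p\circ x)$ and $v_e=p_e\E f_{T_{>e}}(e)-\Delta_e$. Then $v\cdot x=F(p\circ x)-C(x)$, and every $x$-bounded strategy has $\E[\alg]\ge\E v(Q)$.
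\end{lemma}
\begin{proof}
Take $T$ to be the set of active elements whose coins show heads. Then $S\subseteq T$, so
\begin{equation}\label{eq:back}
f(S)=\sum_{e\in S}f_{S_{>e}}(e)\ge\sum_{e\in S}f_{T_{>e}}(e).
\end{equation}
The event $e\in S$ is independent of $T_{>e}$ and has probability $p_e\Pr[e\in Q]$. Taking expectations gives the inequality. The same calculation with $T$ in place of $S$ gives the identity.
\end{proof}

These weights depend on the order. The next ones do not. The proof uses Poisson clocks, as in \cite{CCPV}, together with a memoryless stopping time.

\begin{lemma}\label{lem:adaptive}
Let $\hat x\in[0,1]^\N$ and $r=p\circ\hat x$. Give each $e$ an independent Poisson clock of rate $r_e$. Let $Z$ be the set of elements whose clocks ring before an independent clock of rate one. Put
\[x_e=\frac{\hat x_e}{1+r_e},\qquad v_e=p_e(1+r_e)\E f_Z(e)-\Delta_e .\]
Then $v\cdot x\ge\hat H(\hat x)-C(\hat x)$, and every $x$-bounded strategy has $\E[\alg]\ge\E v(Q)$ against every adaptive adversary.
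\end{lemma}
\begin{proof}
The function $g(X)=\E f(X\cup Z)$ is submodular, and $g(\emptyset)=\hat H(\hat x)$. Let $w_e=g_\emptyset(e)=\E f_Z(e)$. Conditioning on the first clock to ring gives
\[\Big(1+\sum_er_e\Big)g(X)=f(X)+\sum_er_e\,g(X+e).\]
Equivalently,
\begin{equation}\label{eq:resolvent}
f(X)=g(X)-\sum_{e\notin X}r_e\,g_X(e).
\end{equation}
At $X=\emptyset$ this says $g(\emptyset)=r\cdot w$. Hence $v\cdot x=r\cdot w-C(x)\ge\hat H(\hat x)-C(\hat x)$.

Let $S_e$ be the solution just before $e$ arrives, and let $d_e=w_e-g_{S_e}(e)$. Submodularity gives $d_e\ge0$, and $g_S(e)\le w_e-d_e$ for $e\notin S$. Apply \eqref{eq:resolvent} to the final solution $S$, and telescope $g(S)$ in arrival order:
\begin{align*}
f(S)&\ge r\cdot w+\sum_{e\in S}(w_e-d_e)-\sum_{e\notin S}r_e(w_e-d_e)\\
&=\sum_{e\in S}(1+r_e)w_e+\sum_ed_e\big(r_e-(1+r_e)\ind[e\in S]\big).
\end{align*}
Condition on the history up to the arrival of $e$. Then $d_e$ is determined, and $e$ enters $S$ with probability at most $p_ex_e=r_e/(1+r_e)$. So each term of the last sum has non-negative expectation. Since $\Pr[e\in S]=p_e\Pr[e\in Q]$, subtracting $\E\Delta(Q)$ completes the proof.
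\end{proof}

\subsection{Approximation Guarantees}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For (a), take $\hat x$ from Theorem~\ref{thm:frac}, and define $x$ and $v$ by Lemma~\ref{lem:adaptive}. For (b), take $x$ from Theorem~\ref{thm:frac}, and define $v$ by Lemma~\ref{lem:fixed}. In both cases $x\in b\P$.

By Lemma~\ref{lem:estimate} and the remarks after it, sampling gives an estimate $\tilde v$ with $\E\|\tilde v-v\|_1\le\eps m$. Run the strategy of Proposition~\ref{prop:round} for $x$ and $\tilde v$. It is $x$-bounded. Conditioned on the fractional point, we therefore have
\begin{equation}\label{eq:final}
\E[\alg]\ge\E v(Q)\ge\gamma\sum_ex_ev_e^+-2\eps m\ge\gamma\max\{0,v\cdot x\}-2\eps m .
\end{equation}
Lemmas~\ref{lem:fixed} and~\ref{lem:adaptive} bound $v\cdot x$ from below by the corresponding left-hand side in Theorem~\ref{thm:frac}. The failure event of that theorem costs at most $\eps m$ more, since $f^+(p\circ y)\le nm$. Rescaling $\eps$ gives \eqref{eq:lprel} with the stated coefficients.
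\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:crs}}

We combine the two schemes by simulated probes and a correlation inequality, following \cite{Ada,CM}. What changes is the rule for skipping an element. It now includes the price, and it takes marginals with respect to later elements.

\begin{proof}
Given $x\in b\P$, let $R=R(x)$. After deciding on $e$, record an outcome for it. This is its true state if it was probed, and a fresh coin of bias $p_e$ otherwise. Let $B$ be the set of successful outcomes. Each outcome has bias $p_e$ given all earlier events. So $B$ is distributed as $R(p)$, independently of $R$ and of the schemes' random bits.

Feed $R$ to the outer scheme and $R\cap B$ to the inner scheme. Call $e\in R$ \emph{approved} if the outer scheme accepts it and the inner scheme would accept it should $e\in B$. With the random bits fixed, this can be tested before probing. Any strategy that probes only approved elements is legal.

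\emph{Oblivious adversary.} Take $x$ from Theorem~\ref{thm:frac} and draw $R$ in advance. Define
\[\phi_e(R)=p_e\E_B f_{(R\cap B)_{>e}}(e)-\Delta_e .\]
This depends only on which elements of $R$ have yet to arrive. Probe $e$ if it is approved and $\phi_e(R)>0$. Given $R$, this decision is independent of the outcomes of $e$ and of later elements. Let $h_e(R)$ be the probability that $e$ is approved given $R$. Then \eqref{eq:back}, with $T=R\cap B$, yields
\[\E[\alg]\ge\sum_ex_e\E[h_e(R)\phi_e(R)^+\mid e\in R].\]

Condition on $e\in R$. We have $h_e=h_e^\inn h_e^\out$, where the factors are the acceptance probabilities of the two schemes given $R$. Their means are at least $c_\inn$ and $c_\out$, so $\E h_e\ge c_\inn+c_\out-1$. If every online scheme is greedy, then each factor is bounded below by a non-negative, non-increasing function of $R$ whose mean obeys the same bound. For a greedy scheme this function is the probability of selectability. For a monotone offline scheme it is the factor itself. Lemma~\ref{lem:harris} then gives $\E h_e\ge c_\inn c_\out$. In all cases $\E h_e\ge\gamma$.

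The factor of an online scheme depends only on $R_{<e}$, and that of a monotone scheme is non-increasing. Hence $\E[h_e\mid R_{>e}]$ is non-increasing in $R_{>e}$. By submodularity, so is $\phi_e^+$. Another application of Lemma~\ref{lem:harris}, followed by the identity in Lemma~\ref{lem:fixed}, gives
\[\E[\alg]\ge\gamma\sum_ex_e\E\phi_e^+\ge\gamma\max\{0,F(p\circ x)-C(x)\}.\]
Using a sampled estimate $\tilde\phi_e$ loses at most $\E|\tilde\phi_e-\phi_e|$ for each element. By Lemma~\ref{lem:estimate}, we can make this at most $\eps m/n$. We conclude as in the proof of Theorem~\ref{thm:main}.

\emph{Adaptive adversary.} Take $x$, $v$ and $\tilde v$ as in the proof of Theorem~\ref{thm:main}(a). Draw $R$ online, and probe every approved $e$ with $\tilde v_e>0$. This strategy is $x$-bounded. An element of $R$ that is selectable in both schemes is approved in any order. By the calculation above, this event has probability at least $\gamma x_e$. So \eqref{eq:final} holds again.
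\end{proof}

\subsubsection{Intersection of matroids}

\begin{corollary}\label{cor:sp}
On $z$-matchoid instances, SP has the ratios in the table of Section~1.4. For every $z\ge2$, the ratios against an adaptive adversary strictly exceed $\max_b(1-b)^z\alpha(b)$.
\end{corollary}
\begin{proof}
For the last column, take $b=z^{-1/2}$ (monotone) or $b=(2z)^{-1/2}$ (non-monotone) in Theorem~\ref{thm:main}(a). In part (b), take $b=(2/z)^{1/2}$ or $b=z^{-1/2}$, respectively. The other entries are rounded values of the one-variable maxima.

In the monotone case, for $z\ge2$,
\[(1-b)^z\alpha(b)\le b(1-b)^z\le\frac{4}{9(z+1)}<\frac1{2(z+1)}\le\frac1{(\sqrt z+1)^2}.\]
In the non-monotone case, $b=1/3$ gives us the ratio $9/(16(z+3))$. For $z\ge3$ this exceeds $1/(\ee(z+1))=\max_b b\ee^{-b(z+1)}$, which bounds the earlier ratio. For $z=2$ it equals $0.1125$. The earlier ratio is then maximized at $b=2-\sqrt3$ and is below $0.11$.
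\end{proof}

\begin{corollary}\label{cor:profit}
Let $V=\E f(\opt\cap\act)$, and suppose that the optimal profit is $\mu V>0$. With $b=\sqrt{\mu/(2z)}$, the algorithm of Theorem~\ref{thm:main}(a) achieves
\[\E[\alg]\ge\Big(1-\sqrt{8/(\mu z)}\Big)\frac{\mu V}{z}-\eps m.\]
For every $b$, the profit guaranteed by \eqref{eq:old} with $\gamma=(1-b)^z$ is at most $\mu^2V/z$.
\end{corollary}
\begin{proof}
We have $\hat\alpha(b)\ge b(1-2b)$. Apart from the term $\eps m$, our guarantee is thus at least
\[\frac{b(\mu-2b)}{1+bz}V=\frac{1-a}{1+a}\cdot\frac{\mu V}z\ge(1-2a)\frac{\mu V}z,\qquad a=\sqrt{2/(\mu z)}.\]
Since $(1-b)^z\le1/(1+bz)$ and $\alpha(b)\le b$, the earlier guarantee is at most $b\big(\mu-\frac{bz}{1+bz}\big)V$. The supremum of this expression over $b\ge0$ is $(1-\sqrt{1-\mu})^2V/z\le\mu^2V/z$.
\end{proof}

\subsubsection{Limits}

The first limit uses the standard integrality gap example for hypergraph matching; see \cite{CL}.

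\begin{proposition}\label{prop:gap}
Every LP-relative $(\alpha,\beta)$-approximation for intersections of $z$ matroids, even an offline one, has $\alpha\le\beta$ and $\alpha\le(1+o(1))/z$.
\end{proposition}
\begin{proof}
A single element with $p_e=\Delta_e=f(\{e\})=1$ admits no profit, so $\alpha\le\beta$. Next, let $q$ be the largest prime below $z$, so that $q=(1-o(1))z$. Take $\N=\mathbb F_q^2$, $p=1$, $\Delta=0$ and $f(X)=|X|$. For each of the $q+1$ directions, impose the partition matroid that allows one point on each line in that direction. Feasible sets have at most one point, while the vector $y=1/q$ lies in $\P$ and has value $q$.
\end{proof}

As $b$ ranges over $(0,z^{-1/2}]$, Theorem~\ref{thm:main}(a) attains every $\beta\in(0,1/(z+\sqrt z)]$ with $\alpha\ge(1-2/\sqrt z)\beta$. It therefore matches both bounds asymptotically.

\begin{proposition}\label{prop:offline}
For every $d\ge2$ there is a modular SP instance, with no outer constraint, whose inner constraint has a monotone offline $(b,1-b)$ CRS for every $b$, and on which every online strategy has ratio $O(1/d)$ for some known order.
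\end{proposition}
\begin{proof}
The elements are the nodes of a complete $d^2$-ary tree with $d$ levels. A node at depth $i\in\{0,\dots,d-1\}$ has weight $d^{-2i}$ and is active with probability $1/d$. The feasible solutions are the antichains, and $\P_\inn$ is their convex hull. A point of $b\P_\inn$ has mass at most $b$ on each path from the root. Accepting the nodes of $R$ with no proper ancestor in $R$ is therefore a monotone $(b,1-b)$ CRS. Probing from the top down earns $1-(1-1/d)^d\ge1-1/\ee$.

Now present the nodes in post-order. Let $W_h$ be the best online value on a subtree with $h$ levels, divided by the weight of its root. Then $W_1=1/d$. If nothing is selected below the root, the conditional expected value is at most $1/d$. Otherwise the root is lost. The first child subtree with a selection contributes at most $d^{-2}$, and each later one contributes at most $d^{-2}W_{h-1}$ in expectation. Thus $W_h\le\max\{1/d,\,W_{h-1}+d^{-2}\}$, and $W_d\le2/d$.
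\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Ada} M. Adamczyk. Non-negative submodular stochastic probing via stochastic contention resolution schemes. arXiv:1508.07771, 2015.
\bibitem{ASW} M. Adamczyk, M. Sviridenko and J. Ward. Submodular stochastic probing on matroids. \emph{Math. Oper. Res.} 41, 2016.
\bibitem{AW} M. Adamczyk and M. W\l{}odarczyk. Random order contention resolution schemes. \emph{FOCS}, 2018.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. \emph{SODA}, 2014.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}, 2007.
\bibitem{CL} Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. \emph{Math. Program.} 135, 2012.
\bibitem{CLi} C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662, 2021.
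\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{CM} B. Chugg and T. Maehara. Submodular stochastic probing with prices. arXiv:1810.01730, 2018.
\bibitem{Fel} M. Feldman. Guess free maximization of submodular and linear sums. arXiv:1810.03813, 2018.
\bibitem{FSZ} M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. \emph{SODA}, 2016.
\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GN} A. Gupta and V. Nagarajan. A stochastic probing problem with applications. \emph{IPCO}, 2013.
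\bibitem{Har} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{KP} S. Kalantarzadeh and K. Pashkovich. Simple and almost non-adaptive $\frac12$-approximation for matroid prophet inequalities. arXiv:2607.20269, 2026.
\bibitem{LS} E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. \emph{ESA}, 2018.
\bibitem{LYG} C. Lu, W. Yang and S. Gao. Regularized non-monotone submodular maximization. arXiv:2103.10008, 2021.
\bibitem{MNV} C. MacRury, P. Nuti and J. Vondr\'ak. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939, 2026.
\bibitem{RS} A. Rubinstein and S. Singla. Combinatorial prophet inequalities. \emph{SODA}, 2017.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:frac}}

We begin with the bounds needed for sampling and discretization.

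\begin{lemma}\label{lem:estimate}
Let $K\ge1$, and let $q\in[0,1]^\N$ satisfy $q\le Kp$. Then $F(q)$, $p_e\partial_eF(q)$ and $p_ep_{e'}\partial_e\partial_{e'}F(q)$ are all $O(Knm)$ in absolute value. Moreover, $p_e\partial_eF(q)$ has an unbiased estimator of magnitude $O(Kn^2m)$ that uses $O(n)$ queries.
\end{lemma}
\begin{proof}
We have $0\le F(q)\le\sum_eq_ef(\{e\})\le Knm$. By multilinearity, $p_e\partial_eF(q)$ is the difference of the values of $F$ with $q_e$ set to $p_e$ and to $0$. The second-order quantity is a similar combination of four values. This proves the bounds, and shows that it suffices to estimate $F(q)$.

Number the elements so that $f(\{1\})\le\dots\le f(\{n\})$. With $R=R(q)$, the sum $\sum_iq_if_{R\cap\{1,\dots,i-1\}}(i)$ has mean $F(q)$. By non-negativity and subadditivity, the $i$th marginal lies between $-nf(\{i\})$ and $f(\{i\})$. So each term has magnitude at most $Knm$.
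\end{proof}

By the chain rule, the first and second partial derivatives of $H$ are $O(Knm)$ on $[0,K]^\N$. For $x\in[0,1]^\N$, define
\[u(x)=\int_0^\infty\ee^{-\theta}\,\nabla H(\theta x)\,d\theta .\]
To estimate $u_e(x)$, draw an exponential $\theta$ and use Lemma~\ref{lem:estimate} with $K=\max\{1,\theta\}$. The resulting estimator is unbiased and has second moment $O(n^4m^2)$.

The weights in Lemma~\ref{lem:adaptive} are $(1+r_e)u_e(\hat x)-\Delta_e$. The weights in Lemma~\ref{lem:fixed}, and the values $\phi_e(R)$, have the form $p_e\partial_eF(q)-\Delta_e$ with $q\le p$. By averaging samples, all of these can be estimated with root-mean-square error $m/\mathrm{poly}(n,1/\eps)$, for any prescribed polynomial. By Chebyshev's inequality and a union bound, the polynomially many estimates below are all accurate with probability at least $1-\eps/n$. We assume that they are.

Let $\eta(\theta)=1$ if $f$ is monotone, and $\eta(\theta)=\ee^{-\theta}$ otherwise.

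\begin{lemma}\label{lem:grad}
If $x\in[0,\theta]^\N$ and $y\in[0,1]^\N$, then $\nabla H(x)\cdot y\ge\eta(\theta)f^+(p\circ y)-H(x)$.
\end{lemma}
\begin{proof}
Let $Z$ contain each $e$ independently with probability $1-\exp(-p_ex_e)\le1-\ee^{-\theta}$. Then $\partial_eH(x)=p_e\E f_Z(e)$. Let $O$ attain $f^+(p\circ y)$, independently of $Z$. By submodularity,
\[\nabla H(x)\cdot y=\E\sum_{e\in O}f_Z(e)\ge\E f(O\cup Z)-H(x).\]
Finally, $\E f(O\cup Z)\ge\eta(\theta)\E f(O)$. This follows from monotonicity, or from Lemma~\ref{lem:bfns} applied to $f(O\cup\cdot)$.
\end{proof}

\paragraph{The point $x$.}
Choose a sufficiently small $\delta=\Theta(b\eps/n^3)$ with $L=b/\delta$ an integer. Put $\kappa_i=\ee^{i\delta-b}$ and $x^0=0$. At step $i$, estimate $\nabla H(x^i)$ to within $\delta m$ in each coordinate. Let $y^i\in\P$ maximize the resulting estimate of $(\kappa_i\nabla H(x^i)-\Delta)\cdot y^i$, and set $x^{i+1}=x^i+\delta y^i$. Then $x^i\in i\delta\P$.

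Let $\Psi_i=\kappa_iH(x^i)-C(x^i)$. For every $y\in\P$, the derivative bounds and Lemma~\ref{lem:grad} give
\begin{align*}
\Psi_{i+1}-\Psi_i&\ge\delta\kappa_iH(x^i)+\delta\big(\kappa_i\nabla H(x^i)-\Delta\big)\cdot y-O(\delta^2n^3m)\\
&\ge\delta\big(\kappa_i\eta(i\delta)f^+(p\circ y)-C(y)\big)-O(\delta^2n^3m).
\end{align*}
Since $\sum_{i<L}\delta\kappa_i\eta(i\delta)\ge\alpha(b)-\delta$, summing yields
\[H(x^L)-C(x^L)\ge\alpha(b)f^+(p\circ y)-bC(y)-\eps m/2.\]
Set $x_e=(1-\exp(-p_ex^L_e))/p_e\le x_e^L$. Then $x\in b\P$, $F(p\circ x)=H(x^L)$ and $C(x)\le C(x^L)$. By Lemma~\ref{lem:estimate}, rounding $x$ down to polynomially many bits loses at most $\eps m/2$.

\paragraph{The point $\hat x$.}
On $[0,1]^\N$, consider the potential
\[\Phi(x)=\int_0^\infty\frac{\ee^{-\theta}}{\theta}H(\theta x)\,d\theta .\]
Since $0\le H(\theta x)\le\theta nm$, we have $0\le\Phi\le nm$. The gradient of $\Phi$ is $u$, and its second partial derivatives are $O(nm)$. For $x\in b\P$ and $y\in\P$, integration by parts and Lemma~\ref{lem:grad} give
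\begin{equation}\label{eq:u}
u(x)\cdot x=\hat H(x),\qquad u(x)\cdot y\ge\hat\eta f^+(p\circ y)-\hat H(x),
\end{equation}
where $\hat\eta=\int_0^\infty\ee^{-\theta}\eta(\theta b)\,d\theta$. Note that $b\hat\eta/(1+b)=\hat\alpha(b)$.

We run local search on $\Phi-(1+b)C$ over $b\P$, starting from $0$. At a point $x$, estimate $u(x)$ to within $\eps m/(4n)$ in each coordinate. Find $x'\in b\P$ maximizing the resulting estimate of $(u(x)-(1+b)\Delta)\cdot(x'-x)$. Stop if the maximum is at most $\eps m/2$. Otherwise move to $x+\delta(x'-x)$, for a sufficiently small $\delta=\Theta(\eps/n^3)$.

Each move gains at least $\delta\eps m/4-O(\delta^2n^3m)=\Omega(\eps^2m/n^3)$. The objective starts at zero and never exceeds $nm$, so there are $O(n^4/\eps^2)$ moves. We impose this limit even if an estimate fails. The final point $\hat x$ satisfies
\[\big(u(\hat x)-(1+b)\Delta\big)\cdot(by-\hat x)\le\eps m\qquad\text{for all }y\in\P.\]
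Substituting \eqref{eq:u} gives
\[(1+b)\big(\hat H(\hat x)-C(\hat x)\big)\ge b\hat\eta f^+(p\circ y)-b(1+b)C(y)-\eps m .\]
Dividing by $1+b$ completes the proof. \qed

\end{document}
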